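# When Does More Regularization Mean Fewer Features?

Claude

*Autonomous unpublished manuscript*

**Summary.** In convex multi-task feature learning, the number of learned features is expected to fall as the regularization parameter grows. We determine how well conditioned the inputs must be for this to hold for all outputs, under the square loss. Let $n$ be the smaller of the number of variables and the number of tasks. If every task has its own inputs, the critical condition number of the Gram matrices is exactly $(\sqrt n+1)/(\sqrt n-1)$. If the tasks share their inputs, it is $1+\Theta(\sqrt{\log\log n/\log n})$. Consequently, for shared Gaussian inputs in dimension $d$, the number of examples needed is of order $d\log n/\log\log n$. The proof shows that sharing the inputs cancels the first-order effect of correlations, and that the second-order effect can accumulate across features of very different sizes.

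**Key words:** Multi-Task Learning, Regularization Path, Schur Multipliers, Trace Norm, Triangular Truncation.

## 1 Introduction

We consider the method of Argyriou, Evgeniou and Pontil [1] for learning a few features common to $T$ tasks in $d$ variables. The user does not choose the number of features. It is set indirectly by a regularization parameter $\gamma$, and in the experiments of [1] it decreases as $\gamma$ increases. Conditions which guarantee this behavior were left there for future work.

One such condition is classical. For orthonormal inputs, the solution is obtained by thresholding singular values [13], so its rank is monotone. Real inputs are at best approximately orthonormal. We therefore ask how much correlation monotonicity can withstand, and whether it matters that the tasks are observed on the same inputs, as they are in multivariate regression and multi-class problems.

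With $n=\min(d,T)$, our results are the following.

- For arbitrary inputs, we compute the critical condition number exactly. It exceeds one by about $2/\sqrt n$.
- For shared inputs, we show that the margin is of order $\sqrt{\log\log n/\log n}$, with matching upper and lower bounds.
- We show that the failure beyond this margin is not confined to special designs. It occurs whenever sufficiently many eigenvalues are spread out, which gives the sharp order of the sample size for Gaussian inputs.

Section 2 states the problem, and Section 3 reduces it to a linear system. Sections 4 and 5 treat arbitrary and shared inputs respectively. Section 6 discusses related work. Two lemmas of matrix analysis are proved in the appendices.

## 2 Counting the Learned Features

### 2.1 Notation

We write $\|\cdot\|_p$ for the Schatten $p$-norm of a matrix, and $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$, $\|\cdot\|$ for the cases $p=1,2,\infty$. The inner product of matrices is the Frobenius one, and $|x|$ is the Euclidean norm of a vector. The letters $C,c$ denote positive absolute constants which may change between occurrences. We set
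$$\omega(k)=\sqrt{\frac{\log\log(k+16)}{\log(k+16)}},$$
a decreasing function of $k\ge0$.

We use the Kantorovich inequality in the following form. If $P$ is positive definite with condition number at most $\kappa$, then
$$\langle x,Px\rangle\ge\frac{2\sqrt\kappa}{\kappa+1}\,|x|\,|Px|.\tag{1}$$

### 2.2 Problem Formulation

Task $t$ has inputs $X_t\in\mathbb R^{m\times d}$ and outputs $y_t\in\mathbb R^m$. By [1, Sections 3 and 4], feature learning with the square loss is equivalent to
$$\min\Big\{\sum_{t=1}^T|y_t-X_tw_t|^2+\gamma\|W\|_{\rm tr}^2\;:\;W=[w_1,\dots,w_T]\in\mathbb R^{d\times T}\Big\}.\tag{2}$$
The learned features are the eigenvectors with positive eigenvalues of $D=(WW^\top)^{1/2}/\|W\|_{\rm tr}$. Their number is $\operatorname{rank}W$.

We assume that $n=\min(d,T)\ge2$ and that the Gram matrices $\Sigma^{(t)}=X_t^\top X_t$ are nonsingular. Define
$$\mathcal SW=[\Sigma^{(1)}w_1,\dots,\Sigma^{(T)}w_T],\qquad B=[X_1^\top y_1,\dots,X_T^\top y_T].$$
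Every matrix $B$ arises from some outputs. The *condition number* $\kappa$ of the inputs is that of the operator $\mathcal S$. The inputs are *shared* if all $X_t$ are equal. In that case $\mathcal SW=\Sigma W$, and we denote the eigenvalues of $\Sigma$ by $\mu_1\ge\dots\ge\mu_d$.

We call the inputs *monotone* if, for all outputs, the rank of the solution of (2) is nonincreasing in $\gamma$. Multiplying $\mathcal S$ by a positive number does not affect this property. Let $\kappa_{\rm all}(d,T)$ be the infimum of $\kappa$ over inputs which are not monotone, and let $\kappa_{\rm sh}(d,T)$ be the same infimum over shared inputs.

It is convenient to change the parameter. Let $W_\lambda$ be the unique minimizer of
$$\tfrac12\langle W,\mathcal SW\rangle-\langle B,W\rangle+\lambda\|W\|_{\rm tr}.\tag{3}$$
It is continuous in $\lambda$, it is nonzero exactly when $\lambda<\|B\|$, and its trace norm is nonincreasing. Comparing optimality conditions shows that $W_\lambda$ solves (2) for $\gamma=\lambda/\|W_\lambda\|_{\rm tr}$. For $B\neq0$, this relation is an increasing bijection from $(0,\|B\|)$ to $(0,\infty)$.

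We say that *a feature enters* at $\lambda_0$, or at the corresponding $\gamma$, if $\operatorname{rank}W_\lambda>\operatorname{rank}W_{\lambda_0}$ for values $\lambda>\lambda_0$ arbitrarily close to $\lambda_0$. The rank is nonincreasing if and only if no feature ever enters. Indeed, suppose that the rank is larger at $\lambda_2$ than at some $\lambda_1<\lambda_2$. By lower semicontinuity, there is a last point of $[\lambda_1,\lambda_2]$ where the rank is at most $\operatorname{rank}W_{\lambda_1}$, and a feature enters there.

## 3 A Local Test

Fix a point of the path. By rescaling $B$, we may assume that it is $\lambda=1$. Let $W$ be the solution there and $r$ its rank. No feature can enter if $r=0$ or $r=n$, so assume $0<r<n$.

The matrix $G=B-\mathcal SW$ is a subgradient of the trace norm at $W$. Thus, in suitable orthonormal bases,
$$W=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}I&0\\0&K\end{pmatrix},\qquad \|K\|\le1,\tag{4}$$
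where $S=\operatorname{Diag}(s_1,\dots,s_r)$ is positive definite. Conversely, any such pair occurs, for $B=\mathcal SW+G$.

Let $\Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix}$, and let $\mathcal P$ be the projection which sets the $(2,2)$ block to zero. Define
$$H=\begin{pmatrix}A&N\\M&0\end{pmatrix}\ \longmapsto\ \mathcal CH=\begin{pmatrix}\Omega&S^{-1}(N-M^\top K)\\(M-KN^\top)S^{-1}&0\end{pmatrix},$$
where $\Omega$ is the skew-symmetric solution of $S\Omega+\Omega S=A-A^\top$. Then $\mathcal C\Pi=0$. Since $\|K\|\le1$, we also have
$$\langle H,\mathcal CH\rangle=\tfrac12\langle S\Omega+\Omega S,\Omega\rangle+\|MS^{-\frac12}\|_F^2+\|N^\top S^{-\frac12}\|_F^2-2\langle MS^{-\frac12},KN^\top S^{-\frac12}\rangle\ge0.$$
Hence the system
$$\mathcal P\mathcal SH+\mathcal CH=-\Pi\tag{5}$$
has a unique solution $H$ of the above form. It is nonzero and satisfies
$$\langle H,\mathcal SH\rangle\le\sqrt r\,\|H\|_F.\tag{6}$$
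We define the *slope*
$$\theta=\max\{-\langle u,(\mathcal SH)_{22}v\rangle:\ |u|=|v|=1,\ Kv=u\},$$
with $\theta=-\infty$ if $\|K\|<1$.

**Lemma 1.** *If $\theta<1$, no feature enters at $\lambda=1$. If $\theta>1$, a feature enters.*

*Proof.* The objective (3) is smooth on the manifold of matrices of rank $r$. By strong convexity it grows quadratically away from $W$, so $W$ is a nondegenerate critical point on this manifold. The implicit function theorem gives a smooth curve $V_\lambda$ of critical points with $V_1=W$, and these are the only critical points near $W$.

Let $\Pi_\lambda$ be the partial isometry in the polar decomposition of $V_\lambda$. Criticality means that
$$(B-\mathcal SV_\lambda)/\lambda=\Pi_\lambda+K_\lambda,\qquad K_\lambda V_\lambda^\top=0,\qquad V_\lambda^\top K_\lambda=0.\tag{7}$$
Moreover, $V_\lambda=W_\lambda$ if and only if $\|K_\lambda\|\le1$.

Write the derivative of $V_\lambda$ at $1$ as $H=\begin{pmatrix}A&N\\M&0\end{pmatrix}$. Differentiate the identity $\Pi_\lambda\Pi_\lambda^\top\Pi_\lambda=\Pi_\lambda$, the symmetry of $\Pi_\lambda^\top V_\lambda$ and $\Pi_\lambda V_\lambda^\top$, and the last two equations in (7). This gives
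$$\dot\Pi=\begin{pmatrix}\Omega&S^{-1}N\\MS^{-1}&0\end{pmatrix},\qquad \dot K=\begin{pmatrix}0&-S^{-1}M^\top K\\-KN^\top S^{-1}&\dot K_{22}\end{pmatrix}.$$
The first equation in (7) gives $\dot\Pi+\dot K=-G-\mathcal SH$. So $H$ solves (5), and $\dot K_{22}=-K-(\mathcal SH)_{22}$. When $\|K\|=1$, the right derivative of $\|K_\lambda\|$ is therefore $\theta-1$.

If $\theta<1$, it follows that $W_\lambda=V_\lambda$ for $\lambda$ slightly above $1$. If $\theta>1$, then $W_\lambda\ne V_\lambda$ for such $\lambda$. Local uniqueness then excludes rank $r$, and lower semicontinuity excludes a smaller rank. □

For shared inputs, the $(1,2)$ block of (5) gives $N=(I+S\Sigma_{11})^{-1}M^\top K$. Put
$$Z=I-KK^\top,\qquad\Gamma=(\Sigma_{11}^{-1}+S)^{-1},\qquad\Xi=(S+S\Sigma_{11}S)^{-1},$$
and note that $\Gamma+\Xi=S^{-1}$. Eliminating $N$, we obtain
$$\Sigma_{11}A+\Omega+\Sigma_{12}M=-I,\tag{8}$$
$$ZM\Xi+M\Gamma+\Sigma_{22}M=-\Sigma_{21}A,\tag{9}$$
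$$\theta=\max\{-u^\top\Sigma_{21}\Sigma_{11}^{-1}\Gamma M^\top u:\ |u|=1,\ Zu=0\}.\tag{10}$$

A feature can enter even with two tasks and shared inputs. For example, take
$$\Sigma=\begin{pmatrix}1&2&9\\2&6&19\\9&19&82\end{pmatrix},\qquad B=\begin{pmatrix}2&0\\2&1\\9&0\end{pmatrix}.$$
At $\gamma=\lambda=1$ we have $S=1$ and $K=(1,0)^\top$. Equations (8)–(10) give $A=-\frac{357}8$, $M=(-\frac54,\frac{41}8)^\top$ and $\theta=\frac54$. So the method learns one feature at $\gamma=1$ and two at slightly larger $\gamma$.

## 4 Tasks with Arbitrary Inputs

Without restrictions on the inputs, the threshold has a closed form.

**Theorem 1.** *For all $d,T\ge2$,*
$$\kappa_{\rm all}(d,T)=\frac{\sqrt n+1}{\sqrt n-1}.$$

*Proof.* Let $\beta=(\kappa-1)/(2\sqrt\kappa)$. This is increasing in $\kappa$, and the stated value corresponds to $\beta=1/\sqrt{n-1}$.

By (6), the component of $\mathcal SH$ along $H$ has length at most $\sqrt r$. By (1), the tangent of the angle between $\mathcal SH$ and $H$ is at most $\beta$. Matrices supported on the $(2,2)$ block are orthogonal to $H$, so $\theta\le\beta\sqrt r\le\beta\sqrt{n-1}$. Lemma 1 gives monotonicity below the stated value.

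Conversely, let $\beta>1/\sqrt{n-1}$. Let $v\in\mathbb R^T$ have its first $n$ coordinates equal to $n^{-1/2}$ and the others zero. Choose $\Pi\in\mathbb R^{d\times T}$ with $\Pi^\top\Pi=(I_n\oplus0)-vv^\top$. It is a partial isometry of rank $n-1$, whose columns satisfy $|\pi_t|=\sqrt{n-1}\,v_t$. Choose a unit vector $u$ orthogonal to its range.

For $t\le n$, let $\Sigma^{(t)}$ act as
$$\begin{pmatrix}1&\beta\\\beta&1+2\beta^2\end{pmatrix}$$
in the orthonormal pair $(\pi_t/|\pi_t|,u)$, and as the identity on its orthogonal complement. For $t>n$, let $\Sigma^{(t)}=I$. The displayed matrix has trace $2(1+\beta^2)$ and determinant $1+\beta^2$, and $1$ lies between its eigenvalues. Hence these inputs have condition number $\kappa$.

Take $W=\Pi$ and $G=\Pi+uv^\top$. Since $\mathcal S\Pi=\Pi+\beta\sqrt{n-1}\,uv^\top$, the solution of (5) is $H=-\Pi$. Thus $\theta=\beta\sqrt{n-1}>1$. □

## 5 Tasks with Shared Inputs

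In the preceding construction, each task has its own correlations, and all of them push toward the same new feature. Shared inputs turn out to be far more tolerant. This is our main result.

**Theorem 2.** *For all sufficiently large $n=\min(d,T)$,*
$$1+c\sqrt{\frac{\log\log n}{\log n}}\ \le\ \kappa_{\rm sh}(d,T)\ \le\ 1+C\sqrt{\frac{\log\log n}{\log n}}.$$

We derive the two bounds from the more precise Theorems 3 and 4.

### 5.1 A Sufficient Condition

**Theorem 3.** *Let the inputs be shared, and suppose that a feature enters at $\gamma$. Let $r$ be the rank of $D$ at this point and $\delta$ its smallest positive eigenvalue. Then*
$$\kappa-1\ge c\,\omega(r)\qquad\text{and}\qquad\kappa-1\ge\frac{c}{\sqrt{\log\log\big(16+\gamma/(\mu_d\delta)\big)}}.$$

The second inequality does not involve the dimensions. For $\kappa$ close to $1$, it says that a feature can enter only when some existing feature has a weight doubly exponentially small in $(\kappa-1)^{-2}$, relative to $\gamma/\mu_d$.

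The proof uses *Schur multipliers*, that is, maps $(R_{ij})\mapsto(g_{ij}R_{ij})$. We recall a standard fact.

**(F)** If $g_{ij}=\langle a_i,b_j\rangle$ for vectors in a Hilbert space, then the multiplier has norm at most $\max_i|a_i|\max_j|b_j|$ with respect to every $\|\cdot\|_p$.

The following lemma is proved in Appendix A.

**Lemma 2.** *Let $z_i\in[0,2]$, $\xi_j\in(0,\xi]$ and $g_{ij}=1/(1+z_i\xi_j)$. With respect to $\|\cdot\|_p$, the multiplier $g_{ij}$ has norm at most $Cp$ if $2\le p<\infty$, and at most $C\log\log(16+\xi)$ if $p=\infty$. The multiplier $g_{ij}/(1+\xi_j)$ has norm at most $3$ for every $p$.*

*Proof of Theorem 3.* Rescale so that $\lambda=1$ and $\Sigma=I-E$, with $\|E\|\le\varepsilon=(\kappa-1)/(\kappa+1)$. By Theorem 1, $\varepsilon>0$. The rescaling multiplies $W$ by $(\mu_1+\mu_d)/(2\lambda)$, so afterwards $\|S^{-1}\|\le\gamma/(\mu_d\delta)$, in terms of the original quantities.

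Put $\Lambda_p=p$ for $2\le p<\infty$ and $\Lambda_\infty=\log\log(16+\|S^{-1}\|)$. We claim that, for a small absolute constant $c_0$,
$$\Lambda_p\varepsilon^2\le c_0\quad\Longrightarrow\quad\theta\le C\varepsilon\,r^{1/p}.\tag{11}$$
Since $\Lambda_p\ge1$, the hypothesis makes $\varepsilon$ small.

We first bound $A$. Equation (8) reads $A+\Omega=R_0$, where $R_0=-I+E_{11}A-\Sigma_{12}M$. Taking skew-symmetric parts shows that $\Omega$ is obtained from the skew-symmetric part of $R_0$ by the multiplier
$$\frac2{2+s_i+s_j}=\int_0^\infty2e^{-(1+s_i)t}e^{-(1+s_j)t}\,dt.$$
By (F), this multiplier is a contraction. Thus $\|A\|_p\le2\|R_0\|_p$, and
$$\|A\|_p\le4\big(r^{1/p}+\varepsilon\|M\|_p\big)\qquad\text{for all }2\le p\le\infty.\tag{12}$$

Next we bound $M$. A direct perturbation argument in (9) would require $\Lambda_p\varepsilon$ to be small. We gain a factor of $\varepsilon$ by absorbing part of $E$ into an operator which can be diagonalized. Set
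$$J=I+\Gamma,\qquad L=I-\tfrac12E_{22},\qquad\mathcal K(M)=ZM\Xi+LMJ.$$
The matrices $J,L$ and their inverses have norm at most $3$, and (9) becomes
$$\mathcal K(M)=-\Sigma_{21}A+\tfrac12E_{22}M(I-\Gamma).\tag{13}$$

Substitute
$$\tilde M=L^{\frac12}MJ^{\frac12},\quad\tilde R=L^{-\frac12}RJ^{-\frac12},\quad\tilde Z=L^{-\frac12}ZL^{-\frac12},\quad\tilde\Xi=J^{-\frac12}\Xi J^{-\frac12}.$$
The equation $\mathcal K(M)=R$ turns into $\tilde M+\tilde Z\tilde M\tilde\Xi=\tilde R$. The eigenvalues of $\tilde Z$ lie in $[0,2]$, and those of $\tilde\Xi$ lie in $(0,\|S^{-1}\|]$. In their eigenbases, this equation is solved by the multiplier $g_{ij}$ of Lemma 2.

Let $\Theta=(J+\Xi)^{-1}J$. Replacing $R$ by $R\Theta$ replaces $\tilde R$ by $\tilde R(I+\tilde\Xi)^{-1}$. Lemma 2 therefore gives
$$\|\mathcal K^{-1}(R)\|_p\le C\Lambda_p\|R\|_p,\qquad\|\mathcal K^{-1}(R\Theta)\|_p\le C\|R\|_p.\tag{14}$$

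Since $\Gamma+\Xi=S^{-1}$, we have $(J+\Xi)^{-1}=I-(I+S)^{-1}$. Also,
$$(I+S)^{-1}-\Gamma=(I+S)^{-1}(\Sigma_{11}^{-1}-I)\Gamma$$
has norm at most $C\varepsilon$. As $J$ commutes with $\Gamma$, it follows that
$$I-\Gamma=J^{-1}(I-\Gamma)J=J^{-1}\Theta+E',\qquad\|E'\|\le C\varepsilon.$$
Insert this in (13). We apply the second bound in (14) to the term containing $\Theta$ and the first bound to the other terms, obtaining
$$\|M\|_p\le C\Lambda_p\varepsilon\|A\|_p+C(\varepsilon+\Lambda_p\varepsilon^2)\|M\|_p.$$
For $c_0$ small enough, this and (12) yield $\|M\|\le\|M\|_p\le C\Lambda_p\varepsilon r^{1/p}$.

Now let $u$ be a unit vector with $Zu=0$. Equation (9) gives $u^\top MJ=u^\top(E_{22}M-\Sigma_{21}A)$. By (12) for $p=\infty$, we get $|M^\top u|\le C\varepsilon(1+\|M\|)$. Then (10) gives
$$\theta\le C\varepsilon^2(1+\|M\|)\le C\varepsilon^2+C\Lambda_p\varepsilon^3r^{1/p},$$
which proves (11).

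Suppose that the first inequality of the theorem fails. Take $p=c_0/\varepsilon^2$ and put $\ell=\log(r+16)$. For $c$ small enough, $p\ge2$ and $r^{1/p}\le\ell^{c^2/c_0}\le\ell^{1/4}$. Hence $\theta\le Cc\,\ell^{-1/4}\sqrt{\log\ell}<1$. If the second inequality fails, (11) with $p=\infty$ gives $\theta\le C\varepsilon<1$. Both conclusions contradict Lemma 1. □

### 5.2 A Necessary Condition

**Theorem 4.** *There are absolute constants $C,k_0$ such that shared inputs are not monotone whenever*
$$\frac{\mu_k}{\mu_{d+1-k}}\ge1+C\omega(k)\qquad\text{for some }k_0\le k\le n.$$

We need to show that the factor $r^{C\varepsilon^2}$ allowed by (11) can really occur. Given positive integers $\ell_1,\dots,\ell_r$, which we call *levels*, say that a position $(i,j)$ is *lower* if $\ell_i\ge\ell_j$. A matrix is *lower* if it is supported on lower positions. The next lemma is proved in Appendix B.

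**Lemma 3.** *Let $0<\varepsilon\le\frac14$ and let $q$ be a positive integer. There are $r\le\exp(Cq/\varepsilon^2)$, levels $\ell_1,\dots,\ell_r$ and real $r\times r$ matrices $F,M_0,R$ such that:*

1. *$F$ is symmetric, $\|F\|\le\varepsilon$ and $\|R\|\le3$;*
2. *$M_0$ is lower and $\|M_0\|\ge2^{q/2}/12-1$;*
3. *$2M_0+FM_0+M_0F$ agrees with $R$ at all lower positions.*

We turn this into a Gram matrix. Let $\mathcal V$ be the space of symmetric matrices of order $2r+1$ of the form
$$\Delta=\begin{pmatrix}A&M^\top&x\\M&0&0\\x^\top&0&0\end{pmatrix},\qquad M\text{ lower},\quad x\in\mathbb R^r.$$
For positive definite $\Sigma_*$, the map $\Delta\mapsto\Sigma_*\Delta+\Delta\Sigma_*$ is positive definite. So there is exactly one $\Delta\in\mathcal V$ with
$$\Sigma_*\Delta+\Delta\Sigma_*+2I\ \perp\ \mathcal V.\tag{15}$$

**Lemma 4.** *For all sufficiently small $\varepsilon$, there are $r\le\exp(C\varepsilon^{-2}\log\frac1\varepsilon)$, levels, and a symmetric $\Sigma_*$ with $\|\Sigma_*-I\|\le4\varepsilon$, such that the solution of (15) satisfies $-(\Sigma_*\Delta)_{33}>1$. Here the subscript refers to the last block.*

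*Proof.* Apply Lemma 3 with $q\le C\log\frac1\varepsilon$ chosen so that $\|M_0\|\ge\varepsilon^{-7}$. Put
$$\eta=\sqrt{\varepsilon/\|M_0\|},\qquad M_1=\eta M_0,\qquad\beta=\|M_1\|.$$
Then $\eta\le\varepsilon^4$, $\beta\ge\varepsilon^{-3}$ and $\eta\beta=\varepsilon$.

For symmetric $A$ with $\|A+I\|\le\frac12$, let $Q(A)=-\eta RA^{-1}$, so that $\|Q(A)\|\le6\eta$. The continuous map
$$A\mapsto-I-\tfrac12\big(FA+AF+Q(A)^\top M_1+M_1^\top Q(A)\big)$$
takes symmetric values within $8\varepsilon$ of $-I$. By Brouwer's theorem it has a fixed point $A_1$. With $Q=Q(A_1)$, define
$$\Sigma_0=\begin{pmatrix}I+F&Q^\top&0\\Q&I+F&0\\0&0&1\end{pmatrix},\qquad\Delta_0=\begin{pmatrix}A_1&M_1^\top&0\\M_1&0&0\\0&0&0\end{pmatrix}.$$
This pair satisfies (15). The $(1,1)$ block is the fixed point equation, the $(2,1)$ block is property 3 of Lemma 3, and the $(3,1)$ block vanishes.

Choose unit vectors $a,b$ with $M_1^\top b=\beta a$. Let $w=(a,b,0)$, let $e$ be the last basis vector, and set
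$$\Sigma_*=\Sigma_0+\varepsilon(ew^\top+we^\top).$$
Then $\|\Sigma_*-I\|\le4\varepsilon$. Let $\Delta$ solve (15) and put $\Delta'=\Delta-\Delta_0$. Since $\Delta_0e=0$,
$$\Sigma_*\Delta'+\Delta'\Sigma_*+\varepsilon(ew^\top\Delta_0+\Delta_0we^\top)\ \perp\ \mathcal V.$$
Taking the inner product with $\Delta'$ gives $\|\Delta'\|_F\le C\varepsilon|\Delta_0w|\le C\varepsilon\beta$.

Finally, the $(1,3)$ block of (15) reads $(2I+F)x=-\varepsilon(Aa+M^\top b)$. Therefore
$$-(\Sigma_*\Delta)_{33}=-\varepsilon a^\top x=\varepsilon^2a^\top(2I+F)^{-1}(Aa+M^\top b)\ge\varepsilon^2\big(\tfrac\beta3-2-C\varepsilon\beta\big),$$
which exceeds $1$ for small $\varepsilon$. □

*Proof of Theorem 4.* Apply Lemma 4 with $\varepsilon=C'\omega(k)$. For $C'\ge1$ we have $\varepsilon^{-2}\log\frac1\varepsilon\le\log(k+16)/(2C'^2)$. Choosing first $C'$ and then $k_0$ large, we ensure that $\varepsilon$ is small and $2r+1\le k$.

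If the constant in the theorem is large enough, we can rescale $\Sigma$ so that $\mu_k\ge1+4\varepsilon$ and $\mu_{d+1-k}\le1-4\varepsilon$. For each $i\le2r+1$, consider the plane spanned by the $i$-th and $(d+1-i)$-th eigenvectors of $\Sigma$. It contains a unit vector whose Rayleigh quotient is the $i$-th eigenvalue of $\Sigma_*$. These planes are invariant and mutually orthogonal. Hence, in some orthonormal basis, $\Sigma_*$ is the leading principal submatrix of $\Sigma$.

In this basis, and for $0<h<1$, choose the pair (4) with
$$s_j=h^{2\ell_j},\qquad Z=\operatorname{Diag}(z_i)=\operatorname{Diag}(h^{2\ell_1+1},\dots,h^{2\ell_r+1},0,1,\dots,1).$$
A matrix $K$ with $KK^\top=I-Z$ exists because $T-r\ge r+1$.

By (6), the solutions $A,M$ of (8) and (9) stay bounded as $h\to0$. Pass to a convergent subsequence. By (8), $\Omega$ is bounded, so $A-A^\top=S\Omega+\Omega S\to0$. The symmetric part of (8) then converges to the $(1,1)$ block of (15).

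In (9), we have $\Gamma\to\Sigma_{11}$ and
$$(ZM\Xi)_{ij}=\frac{z_i}{s_j}M_{ij}-z_i(M\Gamma)_{ij}.$$
All other terms of (9) are bounded, and there are two cases.

- If $i>r+1$, or if $i\le r$ and $\ell_i<\ell_j$, then $z_i/s_j\to\infty$. Hence $M_{ij}\to0$.
- At every other position, $z_i\to0$ and $z_i/s_j\to0$. The limit of (9) there is $(M\Sigma_{11}+\Sigma_{22}M+\Sigma_{21}A)_{ij}=0$.

Thus the limits of $A$, of the first $r$ rows of $M$, and of its row $r+1$ are the blocks $A$, $M$, $x^\top$ of the solution $\Delta$ of (15). The null space of $Z$ is spanned by its $(r+1)$-th coordinate vector, so (10) gives $\theta\to-(\Sigma_*\Delta)_{33}>1$. For some $h>0$ we therefore have $\theta>1$, and a feature enters by Lemma 1. □

*Proof of Theorem 2.* The lower bound follows from Theorem 3, since $\omega(r)\ge\omega(n)$. For the upper bound, apply Theorem 4 with $k=\lfloor n/2\rfloor$ to a matrix with $k$ eigenvalues equal to $1+C\omega(k)$ and the others equal to $1$. □

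### 5.3 Gaussian Inputs

Theorem 4 depends only on the spectrum, so it also applies to random inputs.

**Corollary 1.** *Let the shared input matrix $X\in\mathbb R^{m\times d}$, $m\ge d$, have independent standard normal entries, and let $n$ be sufficiently large. With probability at least $1-Ce^{-cd}$, the inputs are monotone if $m\ge Cd\frac{\log n}{\log\log n}$, and are not monotone if $m\le cd\frac{\log n}{\log\log n}$.*

*Proof.* Normalize $\Sigma=X^\top X/m$. With probability at least $1-2e^{-t^2/2}$, all singular values of $X$ lie within $\sqrt d+t$ of $\sqrt m$ [4]. Taking $t=\sqrt d$ gives $\|\Sigma-I\|\le8\sqrt{d/m}$, and the first claim follows from Theorem 2.

For the second claim, split $X=[X',X'']$ into $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ columns. By the same bound, the least singular value of $X'$ is at least $\sqrt m/5$ with the required probability. Given such an $X'$, the quantity $\|X'^\top X''\|_F^2$ is at least $m/25$ times a chi-square variable with $\lfloor d/2\rfloor\lceil d/2\rceil$ degrees of freedom. So, with the required probability, the squared off-diagonal entries of $\Sigma$ sum to at least $cd^2/m$.

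For $k=\lfloor\sqrt n\rfloor$, we obtain
$$\frac{cd^2}m\le\|\Sigma-\mu_kI\|_F^2\le\frac{Ckd}m+d(\mu_k-\mu_{d+1-k})^2.$$
Since $k\le\sqrt d$ and $\|\Sigma\|\le9$, it follows that $\mu_k/\mu_{d+1-k}\ge1+c\sqrt{d/m}$. As $\omega(k)\le2\omega(n)$ for large $n$, Theorem 4 applies. □

## 6 Discussion

We have determined how much correlation among the inputs is compatible with a monotone number of features. A condition number $1+\varepsilon$ guarantees monotonicity up to $n\approx4/\varepsilon^2$ for arbitrary inputs. For shared inputs it does so up to $n=\exp(\Theta(\varepsilon^{-2}\log\frac1\varepsilon))$.

The closest earlier results concern the lasso. Its path is monotone under the positive cone condition of Efron et al. [7], which Duan et al. [6] related to diagonal dominance of the inverse Gram matrix. Our inequality $\theta<1$ is a matrix counterpart of the unit slope bound of Tibshirani et al. [12]. A bound on the condition number forces diagonal dominance only when it is $1+O(d^{-1/2})$. Theorem 1 has the same order, whereas Theorem 2 shows a different behavior.

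For the trace norm, Bach [2] characterized asymptotic recovery of the true rank. Shang and Kong [11] and McRae [10] bounded the rank at a given parameter value. These works do not give monotonicity along the path, and we know of no earlier threshold for it.

Several of our tools are borrowed. Lemma 1 follows the usual sensitivity analysis on an active manifold [9]. The use of widely separated eigenvalues to produce triangular truncation comes from the study of the operator absolute value; see Davies [5]. Appendix B uses classical Wiener–Hopf factorization. The new ingredients are the cancellation in (13) and (14), and the construction which shows that the remaining second-order term cannot be removed.

Our results concern the square loss and the worst case over outputs, and we have not optimized the constants in Theorem 2. The second inequality of Theorem 3 shows that, for nearly orthonormal shared inputs, violations require extremely weak features. The threshold for typical outputs may therefore be much larger, and we leave it open.

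## A Proof of Lemma 2

A *staircase* is a multiplier of the form $\mathbf 1[\alpha_i\le\beta_j]$. Sorting the row and column indices together makes it a restriction of triangular truncation. Its norm is therefore at most $Cp$ for $2\le p<\infty$ [8, Chapter III]. If $\alpha$ takes at most $k$ values, its norm for $p=\infty$ is at most $C\log(1+k)$; compare [3]. Indeed, repeatedly halving the set of values writes it as a sum of that many block-diagonal patterns, each a contraction by (F).

The bound for finite $p$ follows because $g$ is an average of staircases:
$$g_{ij}=\int_0^\infty\mathbf 1[z_i\le t/\xi_j]\,\frac{dt}{(1+t)^2}.$$

For $p=\infty$, let $z_i'$ be $z_i$ rounded down to an integer power of $2$ if $z_i\ge1/(1+\xi)$, and zero otherwise. These numbers take at most $C\log(16+\xi)$ values. So the corresponding multiplier $g'$ has norm at most $C\log\log(16+\xi)$. Moreover,
$$g'_{ij}-g_{ij}=\int_{z_i'}^{z_i}\frac{\xi_j}{(1+t\xi_j)^2}\,dt.$$
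On rows with $z_i'>0$, this is the inner product in $L^2(dt/t)$ of $\mathbf 1[z_i'\le t\le z_i]$ and $t\xi_j/(1+t\xi_j)^2$, both of norm at most $1$. On the other rows, it is an integral over $[0,1/(1+\xi)]$ of rank-one multipliers of norm at most $\xi$. By (F), $g'-g$ has norm at most $2$.

Finally,
$$\frac{g_{ij}}{1+\xi_j}=\frac1{1+\xi_j}-\int_0^2\mathbf 1[t<z_i]\,\frac{\xi_j}{(1+\xi_j)(1+t\xi_j)^2}\,dt.$$
The first term and each integrand are contractions by (F), which gives the bound $3$. □

## B Proof of Lemma 3

We first solve the equation in property 3 exactly, for matrix functions on the circle. The right side will be a normalized Hadamard matrix. The solution will acquire phases which cancel its signs at one point of the circle. We then pass to finite matrices.

**The weights.** Put $\tau=\exp(240/\varepsilon^2)$ and $\alpha_j=(4\tau)^{-j}$. For $1\le j\le q$ and $t_j\in[2\alpha_j,2\tau\alpha_j]$, let $\psi_j$ be the function on $[-\pi,\pi]$ which vanishes outside $[\alpha_j,2t_j]$, equals $1$ on $[2\alpha_j,t_j]$, and is linear on the two remaining intervals. The supports lie in $(0,1]$ and have disjoint interiors. Each $\psi_j$ is Lipschitz with constant $L=(4\tau)^q$.

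Define
$$\rho_j=\log\frac{(1+\varepsilon\psi_j/2)^2}{1+\varepsilon\psi_j}.$$
We have $0\le\rho_j\le\varepsilon^2/4$, and $\rho_j\ge\varepsilon^2/6$ where $\psi_j=1$. Also $1/x\le\cot(x/2)\le2/x$ on $(0,1]$. The integral below is therefore less than $4\pi^2$ at the smallest value of $t_j$, and at least $40>4\pi^2$ at the largest. By continuity we can choose $t_j$ so that
$$\int\rho_j(x)\cot(x/2)\,dx=4\pi^2.\tag{16}$$

For $a,b\in\{0,1\}^q$, set $f_a=\sum_ja_j\psi_j$ and
$$u_{ab}=\log\Big(1+\frac\varepsilon2(f_a+f_b)\Big)=\sum_j(a_j+b_j)\log\Big(1+\frac{\varepsilon\psi_j}2\Big)-\sum_ja_jb_j\rho_j.\tag{17}$$

**The exact solution.** The function $u_{ab}$ is Lipschitz, so its Fourier series converges absolutely. Split it as $u^+_{ab}+u^-_{ab}$, with nonnegative and negative frequencies respectively. Let $h_{ab}=2^{-q/2}(-1)^{\langle a,b\rangle}$, which defines an orthogonal matrix, and put
$$\varphi_{ab}=h_{ab}\exp(-u^+_{ab}).$$
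Then $\varphi_{ab}$ has only nonnegative frequencies, and
$$(2+\varepsilon f_a+\varepsilon f_b)\,\varphi_{ab}=2h_{ab}\exp(u^-_{ab}).\tag{18}$$
The right side has no positive frequencies, and its constant term is $2h_{ab}$.

The real part of $u^+_{ab}$ is the average of $u_{ab}$ and its mean, so it lies in $[0,\log(1+\varepsilon)]$. With normalized measure on the circle, it follows that
$$\tfrac12\,2^{-q/2}\le|\varphi_{ab}|\le2^{-q/2},\qquad\|\varphi_{ab}'\|_{L^2}\le2^{-q/2}L.$$
In particular, the matrix $\varphi(x)=(\varphi_{ab}(x))$ has norm at most $2^{q/2}$ for every $x$.

The conjugate function formula, together with (16) and (17), gives
$$-\operatorname{Im}u^+_{ab}(0)=\frac1{4\pi}\int u_{ab}(x)\cot(x/2)\,dx=\zeta_a+\zeta_b-\pi\langle a,b\rangle$$
for some real numbers $\zeta_a$. The last term cancels the sign of $h_{ab}$. So, after its rows and columns are multiplied by unimodular scalars, $\varphi(0)$ has positive entries of size at least $\frac122^{-q/2}$. Hence
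$$\|\varphi(0)\|\ge\tfrac12\,2^{q/2}.\tag{19}$$

**Finite matrices.** Identify a function $f$ on the circle with the operator on $\ell^2(\mathbb Z)$ whose entries are $\hat f(i-j)$. Let $\nu=\lceil16\cdot2^qL^2\rceil$, and let $\chi$ be the diagonal operator with entries $\chi_i=\max(0,1-|i|/\nu)$. By the Cauchy–Schwarz inequality,
$$\|\chi f-f\chi\|\le\sum_j|\hat f(j)|\min(1,|j|/\nu)\le\frac{2\|f'\|_{L^2}}{\sqrt\nu}.\tag{20}$$

Use the index set $\{0,1\}^q\times\{-\nu,\dots,\nu\}$, and give $(a,i)$ the level $i+\nu+1$. Let $M_0$ have blocks $\chi\varphi_{ab}\chi$, and let $F$ be the compression of $\bigoplus_a\varepsilon f_a$. Then $M_0$ is lower, and $F$ is Hermitian with $\|F\|\le\varepsilon$.

By (18) and (20), the matrix $2M_0+FM_0+M_0F$ differs from the matrix with blocks $2h_{ab}\chi\exp(u^-_{ab})\chi$ by an error of norm at most $4\varepsilon L2^{q/2}/\sqrt\nu\le1$. At lower positions, the latter matrix agrees with $2(h_{ab})\otimes\chi^2$, which has norm $2$. Let $R$ be the sum of $2(h_{ab})\otimes\chi^2$ and the error. Then $\|R\|\le3$ and property 3 holds.

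To bound $\|M_0\|$ from below, let $v\in\mathbb R^{2\nu+1}$ have all entries equal to $\nu^{-1/2}$, so that $|v|^2\le3$. Then
$$v^\top\chi\varphi_{ab}\chi v=\sum_j\hat\varphi_{ab}(j)\,k_j,\qquad k_j=\frac1\nu\sum_i\chi_i\chi_{i+j}.$$
Here $k_0\ge\frac12$ and $|k_j-k_0|\le\min(1,|j|/\nu)$. By the second inequality in (20), each of these numbers is within $2\cdot2^{-q/2}L/\sqrt\nu$ of $k_0\varphi_{ab}(0)$. The $2^q\times2^q$ matrix which they form is thus within $\frac12$ of $k_0\varphi(0)$ in norm. Its norm is at most $3\|M_0\|$, so (19) gives
$$3\|M_0\|\ge\tfrac14\,2^{q/2}-\tfrac12,$$
which implies property 2.

It remains to make the matrices real. Identify $\mathbb C$ with $\mathbb R^2$, and give both real coordinates the level of the complex one. This preserves products, operator norms and lower positions, and it makes $F$ symmetric. The resulting dimension is $r=2^{q+1}(2\nu+1)\le\exp(Cq/\varepsilon^2)$. □

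## References

1. A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73(3):243–272, 2008.
2. F. R. Bach. Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9:1019–1048, 2008.
3. R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107:602–608, 2000.
4. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.
5. E. B. Davies. Lipschitz continuity of functions of operators in the Schatten classes. *Journal of the London Mathematical Society*, 37:148–157, 1988.
6. J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang. A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem. arXiv:1104.3792, 2011.
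7. B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32:407–499, 2004.
8. I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.
9. A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13:702–725, 2002.
10. A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828, 2024.
11. P. Shang and L. Kong. Tuning parameter selection rules for nuclear norm regularized multivariate linear regression. arXiv:1901.06478, 2019.
12. R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor, and R. J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. *Journal of the Royal Statistical Society, Series B*, 74:245–266, 2012.
13. M. Yuan, A. Ekici, Z. Lu, and R. Monteiro. Dimension reduction and coefficient estimation in multivariate linear regression. *Journal of the Royal Statistical Society, Series B*, 69:329–346, 2007.
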